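# The sharp uncertainty principle for weighted total influence and optimal two-basis state certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Coladangelo, Li and Slote showed that all but a $2^{-\Omega(n)}$ fraction of $n$-qubit states can be certified by measuring all qubits but one in the standard or the Hadamard basis. Their soundness bound loses a very large implicit constant. We determine the optimal constant: it is an explicit integral $C_*\approx4.81$, and no one-shot test of this form with perfect completeness does better. We also reduce the exceptional fraction to $\exp(-2^{\Omega(n)})$. Equivalently, we find the sharp constant in their uncertainty principle for weighted total influence.

With new classical post-processing, their nonadaptive measurements separate infidelity $\varepsilon/C$ from infidelity $\varepsilon$ for every $C>3$. A second holdout qubit gives every $C>2$, and a third basis then gives every $C>3/2$. The last two thresholds are optimal.

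## 1 Introduction

In *state certification* we are given a classical description of a pure $n$-qubit target $|\psi\rangle$ and copies of a lab state $\rho$. We must decide whether the fidelity $\mathcal F=\langle\psi|\rho|\psi\rangle$ is high or low. Huang, Preskill and Soleimanifar [HPS25] did this for almost every target with single-qubit measurements. Gupta, He and O'Donnell [GHO26] used adaptivity to handle every target. In both results the tolerated infidelity shrinks as $n$ grows.

Coladangelo, Li, Slote and Wu [CLSW26] obtained constant tolerance from two bases and a joint measurement on $O(\log n)$ *holdout* qubits. They conjectured that one holdout qubit is enough, and Coladangelo, Li and Slote [CLS26] proved it. Outside a $2^{-\Omega(n)}$ fraction of targets, their one-shot test (Protocol 1 below) rejects with probability at least $(1-\mathcal F)/C-o(1)$. They pose the improvement of the implicit constant $C$ as an open problem.

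We find its optimal value. Let $\tau$ be an exponential random variable of mean one, and define
$$d_*(t)=\mathbb E\,\frac{\tau}{t+\tau},\qquad \kappa=\int_0^\infty\frac{e^{-t}}{d_*(t)}\,dt,\qquad C_*=2\kappa .$$
We prove that $4<C_*<6$; numerical integration gives $C_*\approx4.81$.

A *two-basis one-shot test* draws a basis $\mathsf B\in\{\mathsf Z,\mathsf X\}$ and a holdout qubit from any distribution, which may depend on the target. It measures the other qubits in $\mathsf B$, makes any adaptive measurement on the holdout, and applies any decision rule.

**Theorem 1 (Optimal one-shot robustness).** *Fix $\beta>0$. The following hold for all but an $\exp(-2^{\Omega(n)})$ fraction of targets.*

- *(Completeness) Protocol 1 accepts every $\rho$ with probability at least $\mathcal F$.*
- *(Soundness) Protocol 1 rejects every $\rho$ with probability at least $(1-\mathcal F)/(C_*+\beta)$.*
- *(Optimality) There is a state of fidelity $O(2^{-n})$ that is rejected with probability at most $1/C_*+\beta$ by every two-basis one-shot test that always accepts $|\psi\rangle$.*

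Many-copy protocols can do better. Say that a protocol has *ratio* $C$ if it accepts when $1-\mathcal F\le\varepsilon/C$ and rejects when $1-\mathcal F\ge\varepsilon$, each with probability at least $1-\delta$.

**Theorem 2 (Nonadaptive Pauli tests).** *Fix one of the following settings:*

1. *bases $\mathsf Z,\mathsf X$, one holdout, and $C>3$;*
2. *bases $\mathsf Z,\mathsf X$, two holdouts, and $C>2$;*
3. *bases $\mathsf Z,\mathsf X,\mathsf Y$, two holdouts, and $C>3/2$.*

*For all but an $\exp(-2^{\Omega(n)})$ fraction of targets and all $\varepsilon,\delta$, Protocol 2 has ratio $C$ using $O(\varepsilon^{-2}\log(2/\delta))$ copies.*

*Conversely, fix $1<C<2$, $\varepsilon\le1/2$, $\delta=1/3$ and an integer $j$. Suppose a protocol chooses, before measuring each copy, at most $j$ holdouts and one of $\mathsf Z,\mathsf X$ for all the other qubits. For all but an $\exp(-2^{\Omega(n)})$ fraction of targets, it needs $\Omega(\sqrt n)$ copies to have ratio $C$.*

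The numerics in [CLS26] suggested a constant below $5.5$, and their outlook proposes the ratio $4$. Theorem 1 shows that the one-shot constant lies strictly above $4$. The first setting of Theorem 2 nevertheless gets below $4$ from exactly their nonadaptive measurement data.

| Reference | Bases | Holdouts | Constant | Stated exceptional fraction |
|---|---|---|---|---|
| [CLSW26] | $\mathsf Z,\mathsf X$ | $O(\log n)$, measured jointly | $2+o(1)$ | $O(2^{-n})$ |
| [CLS26] | $\mathsf Z,\mathsf X$ | 1 | implicit | $2^{-\Omega(n)}$ |
| [CB26] | product bases | – | $>3/2$ | $o(1)$ |
| Theorem 1 | $\mathsf Z,\mathsf X$ | 1 | $>C_*$ (one-shot) | $\exp(-2^{\Omega(n)})$ |
| Theorem 2 | $\mathsf Z,\mathsf X$ | 1 or 2 | $>3$ or $>2$ | $\exp(-2^{\Omega(n)})$ |
| Theorem 2 | $\mathsf Z,\mathsf X,\mathsf Y$ | 2 | $>3/2$ | $\exp(-2^{\Omega(n)})$ |

**Related work.** Li and Zhu [LZ25] studied Protocol 1 numerically under the name SCMUB. Du et al. [DLH+26] obtained constant robustness by choosing an independent Pauli basis for each qubit. Cao and Bai [CB26] allow all product measurements and unrestricted classical computation. They prove that, in this model, constantly many copies suffice exactly when $C>3/2$. That threshold and its optimality are their result. Our third setting attains it with $O(n^2)$ Pauli settings and amplitude queries in only three bases.

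## 2 Technical Overview

### 2.1 The tests

> **Protocol 1 (One-shot test [CLSW26, CLS26]).** Choose $\mathsf B\in\{\mathsf Z,\mathsf X\}$ and $i\in[n]$ uniformly. Measure every qubit except $i$ in $\mathsf B$. Test whether qubit $i$ is in the target's conditional state, and accept if so.

> **Protocol 2 (Reweighted nonadaptive test).** For each copy, choose an allowed basis $\mathsf B$ and a set $J$ of $j$ holdouts uniformly. Measure the qubits outside $J$ in $\mathsf B$, obtaining $b$. Measure each $i\in J$ in a random Pauli basis, obtaining $|v_i\rangle$. Record
> $$\operatorname{tr}\Big[O_{\mathsf B,J,b}\bigotimes_{i\in J}\big(3|v_i\rangle\langle v_i|-I\big)\Big].$$
> Accept if the average over the copies is below a threshold. Section 8 specifies the matrices $O_{\mathsf B,J,b}$ and the threshold.

### 2.2 Access model

As in [CLS26], an oracle returns any amplitude of the target in the all-$\mathsf Z$ or all-$\mathsf X$ basis. The third setting of Theorem 2 also uses the all-$\mathsf Y$ basis. Protocol 1 makes two queries. Protocol 2 makes $O(n^j)$ queries per copy and runs in polynomial time.

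### 2.3 The sharp uncertainty principle

For a probability measure $\mu$ on $\{0,1\}^n$, the weighted total influence of [CLS26] is
$$\mathbf{Inf}_\mu[q]=\sum_{\text{edges }\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\,|q(x)-q(y)|^2 .$$
Write $\mu_f=|f|^2$, and let $\widehat f$ be the unitary Fourier transform of $f$.

**Theorem 3 (Sharp uncertainty principle).** *Fix $\beta>0$. With probability $1-\exp(-2^{\Omega(n)})$ over a Haar-random unit vector $f$,*
$$\left|\ \min_{\|g\|=1,\ g\perp f}\frac1n\Big(\mathbf{Inf}_{\mu_f}[g/f]+\mathbf{Inf}_{\mu_{\widehat f}}[\widehat g/\widehat f]\Big)-\frac1\kappa\ \right|\le\beta .$$

### 2.4 Proof ideas

The rejection operator of Protocol 1 is $(L+\widehat L)/2$, with one term for each basis. The diagonal of $L$ is approximately $d=\operatorname{diag}\big(d_*(2^n|f(x)|^2)\big)$. After a truncation, the rest of $L$ is *thin*: it comes from exponentially rare vertices and from the exponentially rare large eigenvalues of the hypercube walk.

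To analyze $d+\widehat d$, put $r=(d+\eta)^{-1}$, let $G$ be the mean of its entries, and put $\alpha=r/G-1$. An algebraic identity gives $d+\widehat d\succ 1/G-2\eta$ whenever $\alpha\widehat\alpha$ has spectral radius below one. We verify this condition by counting diagrams. As $\eta\to0$, the bound tends to $1/\kappa$.

We then show that the thin parts of the two bases interact only through $f$. Hence they push at most one eigenvalue below this bound. That eigenvalue must be the zero eigenvalue of $f$ itself.

Several ingredients have earlier sources.

- The identity, and the value of the spectral radius for *free* variables, come from free probability [HL00, Leh01].
- The diagram count is a non-backtracking moment argument in the spirit of [BC19].
- Independent diagonal matrices become asymptotically free under Hadamard conjugation; see [AF14]. Ours are functions of the same vector. We handle this with a Mehler expansion [Sle72], as Dudeja and Bakhshizadeh [DB20] do in phase retrieval.
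- The reduction to influences and the separate treatment of atypical vertices follow [CLS26].

We use no theorem of [CLS26].

### 2.5 Outlook

We do not know whether the ratio $3$ is optimal with one holdout. Our results are asymptotic and give no useful bound at experimental values of $n$.

## 3 Preliminaries and conventions

### 3.1 Notation

Put $N=2^n$ and $H_{xs}=N^{-1/2}(-1)^{x\cdot s}$. The $\mathsf Z$ basis is $(e_x)$ and the $\mathsf X$ basis is $\xi_s=He_s$. We write $x+i$ for $x$ with bit $i$ flipped. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$. Also $\operatorname{spr}$ is the spectral radius and $\overline{\operatorname{tr}}=\operatorname{tr}/N$.

Constants $c,C>0$ may depend on all fixed data but not on $n$, which is large. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Let $z$ have independent standard complex Gaussian entries. Put $f=z/\|z\|$, $t_x=|z_x|^2$ and $\widehat z=Hz$. The *mirror* of a matrix-valued function $M(z)$ is $\widehat M(z)=HM(\widehat z)H$. Since $\widehat z$ and $z$ have the same law, each statement below has a mirror version.

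An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-N^c)$. By Gaussian concentration, w.o.p.
$$\|z\|_\infty\le N^{1/8},\qquad \big|\|z\|-\sqrt N\big|\le N^{1/8},\qquad \textstyle\sum_x t_x^2\le CN. \tag{1}$$
We write $M\approx M'$ if, for every fixed $\epsilon>0$, $\|M-M'\|\le\epsilon$ w.o.p.

Call $p$ *admissible* if $n\le p\le N^{1/6}$. For such $p$, taking a maximum of $N^2$ variables costs at most a factor $4$ in $L^p$. If $\|M\|_{L^p}\le(pn)^CN^{-c}$ for all admissible $p$, then $M\approx0$: apply Markov's inequality with $p$ a small power of $N$.

### 3.2 Letters and words

A *letter* is a matrix $a=\operatorname{diag}(a_x)$ with $a_x=\Phi\big((t_{x+u})_{|u|\le R}\big)$. Here the radius $R$ is constant, and $\Phi$ is real with $|\Phi|\le C$. A letter is

- *centered* if $\mathbb Ea_x=0$;
- *smooth* if $a_x$ is continuously differentiable in $z$, with partial derivatives bounded by $n^C$;
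- *on-site* if $a_x=a(t_x)$ for a fixed smooth function on $[0,\infty)$ that is eventually constant;
- *rare* if it is smooth, $0\le a_x\le1$, and $\Pr[a_x\ne0]\le N^{-c}$.

An *amplitude factor* is $h=\operatorname{diag}(z_x\varphi(t_x))$, where $\varphi$ is a fixed real smooth function of compact support in $[0,\infty)$. For on-site letters and amplitude factors, put
$$\theta(a)=\mathbb E[\tau a(\tau)],\qquad \theta(h)=\mathbb E[\tau\varphi(\tau)].$$

These objects are on the $\mathsf Z$ *side*. Their mirrors carry the same names and are on the $\mathsf X$ side. A product, or *word*, is *alternating* if consecutive factors are on opposite sides. We extend $\theta$ multiplicatively to words.

The *outer entries* of an alternating word $w$ are the numbers $\langle v,wv'\rangle$. Here $v$ ranges over the basis of the side opposite to the first factor, and $v'$ over the basis opposite to the last. Thus they are the entries of $HD_1HD_2\cdots D_kH$, where the $D_i$ are the factors in diagonal form. For the empty word they are the entries of $H$.

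### 3.3 Basic facts about Gaussians and matrices

**Fact 1** (Maurey–Pisier [Pis86, Theorem 2.2]). *Let $F$ be a Lipschitz $C^1$ function with values in a finite-dimensional normed space, and let $z'$ be an independent copy of $z$. For $p\ge1$,*
$$\|F(z)-\mathbb EF\|_{L^p}\le\tfrac\pi2\|DF(z)[z']\|_{L^p}.$$

**Fact 2** (integrated form of [Tro12, Corollary 4.2]). *For fixed $N\times N$ matrices $B_x$ and independent real standard Gaussians $g_x$,*
$$\Big\|\sum g_xB_x\Big\|_{L^p}\le C\sqrt{p+n}\,\max\Big(\Big\|\sum B_xB_x^*\Big\|,\Big\|\sum B_x^*B_x\Big\|\Big)^{1/2}.$$

**Fact 3** (cf. [Kah75]). *Every $N\times N$ matrix satisfies $\|K\|\le\operatorname{spr}K+n\|K-K^*\|$.*

*Proof.* Put $K$ in Schur form. Its strictly upper triangular part equals that of $K-K^*$. Dyadic subdivision splits this part into $n$ matrices, each made of submatrices of $K-K^*$ in disjoint rows and columns. ∎

Let $\mathrm{He}_{k,l}(\zeta)=(-1)^{k+l}e^{|\zeta|^2}\partial^k\bar\partial^le^{-|\zeta|^2}$. These polynomials are orthogonal for the standard complex Gaussian and have squared norms $k!\,l!$. Radial functions are orthogonal to $\mathrm{He}_{k,l}$ unless $k=l$.

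**Lemma 1 (Mehler expansion).** *Let $(\zeta_v)$ be $m$ distinct variables among the $z_x$ and $\widehat z_s$, where $m^2\le\sqrt N/2$. For $u\neq v$ put $K_{uv}=\mathbb E\zeta_u\bar\zeta_v$. This is an entry of $H$ for opposite sides and is zero otherwise. The density of $(\zeta_v)$ relative to the product Gaussian measure is*
$$\sum_{(m_{uv})}\ \prod_{u\ne v}\frac{K_{uv}^{m_{uv}}}{m_{uv}!}\ \prod_v\mathrm{He}_{k_v,l_v}(\zeta_v).$$
*The sum is over loopless directed multigraphs, and $k_v,l_v$ are their out- and in-degrees.*

*If a bounded $F$ is orthogonal, under the product measure, to all polynomials of degree below $2b$, then*
$$|\mathbb EF(\zeta)|\le2(m^2/\sqrt N)^b\,\|F\|_{L^2(\mathrm{product})}.$$

*Proof.* A multigraph with $j$ edges has $\prod_v\sqrt{k_v!\,l_v!}\le j!$. By the multinomial theorem, the $L^2$ norms of the terms with $j$ edges sum to at most $(m^2/\sqrt N)^j$. So the series converges in $L^2$. Multiplied by the product density, it equals $\exp(\sum K_{uv}\partial_u\bar\partial_v)$ applied to that density. This has the Fourier transform of the Gaussian with covariance $I+K$. Finally, the terms with $j$ edges have degree $2j$, which gives the last claim. ∎

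## 4 Reducing to an uncertainty principle

Define projections $L_i$, and their average $L=\frac1n\sum_iL_i$, by
$$\langle g,L_ig\rangle=\sum_{\{x,y\}:\,y=x+i}\frac{|z_yg_x-z_xg_y|^2}{t_x+t_y}.$$
On each edge, $L_i$ projects onto the complement of the conditional target state. Thus Protocol 1 rejects with probability $\frac12\operatorname{tr}\rho(L+\widehat L)$. Moreover $Lf=\widehat Lf=0$ and $n\langle g,Lg\rangle=\mathbf{Inf}_{\mu_f}[g/f]$.

**Proposition 1.** *For each $\beta>0$, w.o.p. the following hold.*

*(a) $L+\widehat L\succeq(1/\kappa-\beta)(I-ff^*)$.*

*(b) Some state $\rho$ has $\langle f,\rho f\rangle=O(1/N)$ and $\operatorname{tr}\rho L_i,\ \operatorname{tr}\rho\widehat L_i\le1/(2\kappa)+\beta$ for all $i$.*

*Proof of Theorems 1 and 3 from Proposition 1.* Completeness follows from $\frac12(L+\widehat L)\preceq I-ff^*$. Part (a) gives soundness and the lower bound in Theorem 3. The least eigenvalue on $f^\perp$ is at most $\operatorname{tr}\rho(L+\widehat L)/(1-\langle f,\rho f\rangle)$, so (b) gives the upper bound.

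For optimality, condition a test on its basis and holdout $i$. For each outcome on the other qubits, its rejection effect lies between $0$ and $I$ and annihilates the conditional target state. Its rejection operator is therefore at most $L_i$ or $\widehat L_i$, and (b) applies. ∎

## 5 Moments of alternating words

### 5.1 Outer entries are small

**Lemma 2.** *Consider an alternating word of $k\ge1$ centered letters. Suppose $k'$ of them have $\|a_x\|_{L^2}\le\nu$, where $N^{-1/3}\le\nu\le1$. If $p$ is even and $pk\le N^{1/5}$, every outer entry has $L^p$ norm at most*
$$N^{-1/2}(pkn)^{Ck}\nu^{k'/2}.$$
*Here $C$ depends only on the common bound and radius of the letters.*

*Proof.* Put $m=pk$. Expanding the $p$th moment and taking absolute values bounds it by
$$N^{-p/2-m/2}\sum_{y_1,\dots,y_m}\Big|\mathbb E\prod_{i=1}^m(a_i)_{y_i}\Big|.$$
Link two indices if they are on the same side and their labels are within distance $2R$. Suppose there are $b$ connected components, that $b_1$ of them are singletons, and that $m_3$ indices lie in components of size at least three. Then
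$$b-b_1/2\le m/2-m_3/6.$$
There are at most $m^m$ partitions into components. Choosing a spanning forest shows that each arises from at most $N^b(mn)^{Cm}$ labelings.

Under the product measure of Lemma 1, different components are independent. Each singleton is centered and even, hence orthogonal to all polynomials of degree at most one. The full product is therefore orthogonal to all polynomials of degree below $2b_1$. Its $L^2$ norm is at most $C^m\nu^{q/2}$, where $q$ counts the occurrences of small letters in components of size at most two.

By Lemma 1, each partition contributes to the sum at most
$$(mn)^{Cm}N^{b-b_1/2}\nu^{q/2}\le(mn)^{Cm}N^{m/2}\nu^{(q+m_3)/2}.$$
Since $q+m_3\ge pk'$, the result follows. ∎

### 5.2 The spectral radius

**Proposition 2.** *If $\alpha$ is a centered on-site letter with $\sigma^2=\mathbb E\alpha(\tau)^2<1$, then $\operatorname{spr}(\alpha\widehat\alpha)<1$ w.o.p.*

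*Proof.* Assume $\sigma>0$. We show that, for $k=\lfloor N^c\rfloor$ with $c$ small,
$$\mathbb E\|(\alpha\widehat\alpha)^k\|_{\mathrm{HS}}^2\le N^2\sigma^{4k}. \tag{2}$$
The proposition then follows from Markov's inequality.

**Diagrams.** The squared norm is a sum over closed walks with $\ell=4k-2$ positions on alternating sides. Each step carries an entry of $H$. Two *end* positions carry $\alpha^2$, and the others carry $\alpha$.

Merge positions with the same side and label into *vertices*, and apply Lemma 1. A *diagram* is the resulting partition of positions together with a directed multigraph of *Gaussian edges* between opposite sides. It contributes its weight times its value, where
$$\text{weight}=\frac{\prod_v\mathbb E[\alpha^{n_v}\mathrm{He}_{k_v,l_v}]}{\prod_{u,v} m_{uv}!},\qquad \text{value}=\sum_y\prod_{\text{edges }uv}H_{y_uy_v}.$$
Here $n_v$ is the total exponent of $\alpha$ at $v$, and the labeling $y$ is injective on each side. Edges and degrees count both walk steps and Gaussian edges.

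The weight vanishes unless $k_v=l_v$ for all $v$, and $k_v\ge1$ whenever $n_v=1$. Discard the other diagrams. All degrees are then even, and every vertex without an end position has degree at least four.

Call a vertex *light* if it has degree four and no end position, and *heavy* otherwise. Call it *regular* if it is light and has two neighbors, each joined to it by two edges. Let $D$ be the total degree of the heavy vertices and $D'$ the number of irregular light vertices. Then $q=D+4D'$ is the total degree of the irregular vertices.

**Weights.** A light vertex has either two positions and $k_v=0$, or one position and $k_v=1$. In both cases it contributes at most $\sigma^{n_v}$. A heavy vertex contributes at most
$$\|\alpha\|_\infty^{n_v}\,k_v!\Big/\prod_um_{vu}!\le\|\alpha\|_\infty^{n_v}\ell^{k_v}.$$
Since $\sum_v n_v=4k$ and $n_v,k_v\le\deg v$,
$$|\text{weight}|\le\sigma^{4k}(C\ell)^q. \tag{3}$$

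**Values.** Let $V$ be the number of vertices and $r$ the rank over $\mathbb F_2$ of the biadjacency matrix. Over all labelings, the signs $\prod(-1)^{y_u\cdot y_v}$ sum to $N^{V-r}$.

The indicator of injectivity is $\sum_\pi\operatorname{sgn}(\pi)\mathbf 1[y\circ\pi=y]$, summed over side-preserving permutations of the vertices. At most $\ell^{2j}$ permutations have $V-j$ cycles. Each such permutation forces $j$ mergers of vertices, and a merger lowers the rank by at most one. Its term therefore has modulus at most $N^{V-\max(j,r)}\le N^{V-j/2-r/2}$. Summing over $j$ and restoring the normalization of $H$ gives
$$|\text{value}|\le2N^{\sum_v(1-\deg v/4)-r/2}\le2N^{4/3-D/12-r/2}.$$
For the last step, $1-\deg v/4\le-\deg v/12$ when $\deg v\ge6$, and each end vertex exceeds this bound by at most $2/3$.

At least $D'-D$ irregular light vertices have only light neighbors. None of them has a fourfold edge, since that would form a connected component without an end position. So each is joined to some light vertex with odd multiplicity.

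The graph of odd-multiplicity pairs of light vertices has maximum degree four. At most $26$ vertices lie within distance two of any of its edges, so a greedy choice gives an induced matching of size at least $(D'-D)/26$. This matching is an identity submatrix over $\mathbb F_2$. Hence $q\le5D+104r$, and
$$|\text{value}|\le2N^{4/3-q/208}. \tag{4}$$

**Counting.** We claim that at most $\ell^{Cq}$ diagrams have a given $q$. The regular vertices form at most $q/4$ *chains*. These are paths of double edges, attached at both ends to irregular vertices.

Cut the walk at its visits to irregular vertices, of which there are at most $q/2$. Each piece is a single step or an excursion inside a chain. An excursion uses each link at most twice. It therefore goes straight across the chain, or straight in and straight back.

The partition is thus determined by the following data:

- the positions of the irregular visits and their identifications;
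- the ends and length of each chain;
- for each excursion, its chain, its entry end, and whether it crosses.

The number of Gaussian edges on each link is now forced. Along one chain these numbers are all even or all equal to one. Recall that $k_v=l_v\le1$ at regular vertices. In the even case, two Gaussian edges on a link must be oppositely directed. In the odd case, all point the same way along the chain. So one bit per chain fixes the directions.

At most $q/2$ Gaussian edges remain, and we list them. Altogether we have specified $O(q)$ integers between $0$ and $\ell$, which proves the claim.

Combining the count with (3) and (4), the left side of (2) is at most
$$2N^{4/3}\sigma^{4k}\sum_{q\ge1}\big(C\ell^CN^{-1/208}\big)^q.$$
This proves (2) when $c$ is small. ∎

## 6 Thin matrices

### 6.1 Decomposing the rejection operator

A *generator* is a rare letter or a product $hP$. Here $h$ is an amplitude factor, and $P$ projects onto $\operatorname{span}\{\xi_s:s\in S\}$ for a deterministic set $S\ni0$ with $|S|\le N^{1-c}$.

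A matrix $E(z)$ with $\|E\|\le C$ is *thin* if, for each fixed $\epsilon>0$ and all large $n$, it is everywhere within $\epsilon$ of a sum of $O(1)$ terms $UKU'^*$. Here $U,U'$ are generators and $K(z)$ is arbitrary with $\|K\|=O(1)$. The generators and constants may depend on $\epsilon$. Generators and thin matrices are on the $\mathsf Z$ side, and their mirrors are on the $\mathsf X$ side.

Thin matrices form a $*$-algebra closed under uniform approximation. It is also closed under multiplication by an on-site letter $a$, because $ah$ is an amplitude factor and $a$ commutes with rare letters. Polynomial approximation therefore gives
$$g(d-E)-g(d)\ \text{ is thin} \tag{5}$$
whenever $d$ is on-site, $E$ is Hermitian and thin, and $g$ is continuous.

For $j\in\{1,2\}$, let $A_j$ average over the vertices at Hamming distance $j$. Then $A_1\xi_s=(1-2|s|/n)\xi_s$ and $A_2=(nA_1^2-I)/(n-1)$.

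**Lemma 3.** *Let $A\in\{A_1,A_2\}$. Let $k(t,t')=\sum_l\varphi_l(t)\varphi_l(t')$ be a fixed finite sum, with each $\varphi_l\geq0$ smooth and compactly supported. Define $M\succeq0$ by*
$$\langle g,Mg\rangle=\tfrac12\sum_{x,y}A_{xy}\,k(t_x,t_y)\,|z_yg_x-z_xg_y|^2 .$$
*Then $M=d-E$, where $d(t)=\mathbb E[\tau k(t,\tau)]$ is on-site and $E$ is thin.*

*Proof.* Let $h_l$ be the amplitude factor of $\varphi_l$. Expanding the square gives
$$M=d+\operatorname{diag}(\Delta_x)-\sum_lh_lAh_l^*,\qquad \Delta_x=\sum_yA_{xy}k(t_x,t_y)t_y-d(t_x).$$
Fix $\epsilon\in(0,1)$ and take $S=\{s:|1-2|s|/n|>\epsilon\}$. Then $|S|\le N^{1-c}$ by Hoeffding's inequality, and $\|A-PAP\|\le\epsilon$. So each $h_lAh_l^*$ is thin.

Given $t_x$, the quantity $\Delta_x$ is an average of at least $n$ independent, bounded, centered variables. Hence $\chi_x=1-\phi(\Delta_x/\epsilon)$ defines a rare letter. Finally, $\operatorname{diag}(\Delta)$ is within $2\epsilon$ of $\chi\operatorname{diag}(\Delta)\chi$. ∎

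### 6.2 Thin matrices interact only through the target

**Proposition 3.** *Let $E,E'$ be thin, each on either side. Let $w$ be a fixed, possibly empty, word of centered on-site letters such that $EwE'$ is alternating. Then*
$$EwE'\approx\theta(w)\,Eff^*E'.$$

*Proof.* It suffices to show that $U^*wU'\approx\theta(w)U^*ff^*U'$ for generators $U,U'$. Throughout, $p$ is admissible.

**Step 1: The right-hand side.** For generators on the $\mathsf Z$ side, we claim that
$$\chi f\approx0,\qquad Ph^*f\approx\theta(h)\xi_0. \tag{6}$$
Lemma 2 with $k=1$ gives $\overline{\operatorname{tr}}\chi^4\approx0$. The first claim follows by Cauchy–Schwarz and (1).

For the second, $h^*z/\sqrt N=a\xi_0$, where $a(t)=t\varphi(t)$ has mean $\theta(h)$. The vector $P(a-\theta(h))\xi_0$ has at most $|S|$ nonzero coordinates, each an outer entry of a centered letter. Lemma 2 applies.

**Step 2: Words ending in an amplitude factor.** Consider a fixed alternating word of centered smooth letters followed by one amplitude factor. We claim that its outer entries have $L^p$ norm at most $(pn)^CN^{-1/2}$.

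They have mean zero, being odd in $z$. Apply Fact 1 and the product rule. Conditional on $z$, the derivative is a sum of at most $n^C$ terms
$$M\Big(\sum_xc_xg_xv_xv_x^*\Big)M'. \tag{7}$$
There is one term for each factor, each offset within its radius, and each of the real and imaginary directions. Here $(v_x)$ is the eigenbasis of the differentiated factor, $|c_x|\le n^C$, and the $g_x$ are independent real standard Gaussians. The matrices $M$ and $M'$ are the products to its left and right.

An outer entry of (7) is Gaussian with standard deviation at most $n^C\|M'\|\max_x|\langle v,Mv_x\rangle|$. This maximum is over outer entries of a possibly empty word of centered letters. Lemma 2 proves the claim.

**Step 3: Concentration.** Let $U,U'$ be generators of the form $hP$, on either side. Let $F=U^*wU'$ be alternating, where $w$ may now consist of any centered smooth letters.

The derivative of $F$ is again a sum of terms (7), with the projections included in $M$ and $M'$. Each of $Mv_x$ and $M'^*v_x$ has at most $N^{1-c}$ nonzero coordinates in the appropriate basis. Up to conjugation, these are entries of $H$ or outer entries covered by Step 2. Thus
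$$\omega=\max_x\big(\|Mv_x\|+\|M'^*v_x\|\big)\quad\text{satisfies}\quad\|\omega\|_{L^p}\le(pn)^CN^{-c/2}.$$
For $B_x=c_xMv_xv_x^*M'$ we have $\sum B_xB_x^*\preceq n^C\omega^2MM^*$ and $\sum B_x^*B_x\preceq n^C\omega^2M'^*M'$. Facts 1 and 2 give $F\approx\mathbb EF$.

**Step 4: The expectation.** Return to on-site $w$. Let $F_0=h^*wh'$, with $h$ on the $\mathsf Z$ side. Put $o=\xi_0$ if $h'$ is on the $\mathsf Z$ side, and $o=e_0$ otherwise. We claim that, in operator norm,
$$\mathbb EF_0=\theta(h)\theta(w)\theta(h')\,\xi_0o^*+O(N^{-1/3}). \tag{8}$$
Together with (6) and Step 3, this settles the case where neither generator is rare.

Let $X^u$ be translation by $u$. The substitution $z\mapsto X^uz$ preserves the law of $z$. It conjugates by $X^u$ every letter and every $\mathsf Z$-side amplitude factor. It multiplies each $\mathsf X$-side amplitude factor by $X^u$.

If $h'$ is on the $\mathsf Z$ side, then $\mathbb EF_0$ commutes with all translations and is diagonal in $(\xi_s)$. Otherwise $\mathbb EF_0=X^u\mathbb EF_0$ for all $u$. This relation and its mirror version for $F_0^*$ make $\mathbb EF_0$ a multiple of $\xi_0e_0^*$.

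It remains to compute $m_s=\mathbb E\langle h\xi_s,b_1\cdots b_kv\rangle$, where $b_1\cdots b_k=wh'$. In the first case $v=\xi_s$. In the second, $s=0$ and $v=e_0$.

Put $a(t)=\mathbb E\varphi(t+\tau)$, where $\varphi$ defines $h$. Then $a$ is on-site, $a-a'=\varphi$, and $\mathbb Ea(\tau)=\theta(h)$. Gaussian integration by parts gives
$$m_s=N^{-1/2}\sum_x(-1)^{s\cdot x}\,\mathbb E\Big[a(t_x)\frac{\partial}{\partial z_x}(b_1\cdots b_kv)_x\Big].$$
Write $v^{(j)}=b_{j+1}\cdots b_kv$, which has $\ell^1$ norm $O(\sqrt N)$ in either basis. Let $\partial b_j$ denote the Wirtinger derivative of the scalar function defining $b_j$. Consider the term in which $b_j$ is differentiated.

If $j$ is even, then $b_j$ is on the $\mathsf Z$ side and the term is
$$N^{-1/2}\,\mathbb E\sum_x(-1)^{s\cdot x}a(t_x)\,\langle e_x,b_1\cdots b_{j-1}e_x\rangle\,\partial b_j(z_x)\,v^{(j)}_x .$$
The inner product is an outer entry, so this is $O(N^{-1/3})$ by Lemma 2.

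If $j$ is odd, the term is
$$N^{-1/2}\,\mathbb E\sum_y\langle\xi_{s+y},a\,b_1\cdots b_{j-1}\xi_y\rangle\,\partial b_j(\widehat z_y)\,\langle\xi_y,v^{(j)}\rangle .$$
By Lemma 2, replacing $a$ by its mean costs $O(N^{-1/3})$. For $j\ge3$, the first inner product is then a bounded multiple of an outer entry of $b_2\cdots b_{j-1}$, so the term is $O(N^{-1/3})$. Only $j=1$ survives:
$$m_s=\mathbf 1_{s=0}\,\theta(h)\cdot N^{-1/2}\,\mathbb E\sum_y\partial b_1(\widehat z_y)\langle\xi_y,v^{(1)}\rangle+O(N^{-1/3}).$$

If $k=1$, the factor after $\theta(h)$ equals $\mathbb E\,\partial h'=\theta(h')$. If $k>1$, it equals $\mathbb E\langle\tilde he_0,v^{(1)}\rangle$, where $\tilde h$ is the $\mathsf X$-side amplitude factor defined by $b_1'$. This is the mirror of $m_0$ for a shorter word. Since $b_1$ is centered,
$$\theta(\tilde h)=\mathbb E[\tau b_1'(\tau)]=\mathbb E[(\tau-1)b_1(\tau)]=\theta(b_1).$$
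Induction on $k$ proves (8).

**Step 5: One rare generator.** By (6), up to adjoints and mirrors we must show that $\chi whP\approx0$. Put $F=Ph^*w^*\chi^2whP$. Centering $\chi^2$ changes $F$ by $O(N^{-c})$, so Step 3 gives $F\approx\mathbb EF$.

Translation invariance makes $\mathbb EF$ diagonal in $(\xi_s)$. Its entries are at most $\mathbb E\|\chi wh\xi_s\|^2$. By Cauchy–Schwarz and Step 2, this is at most $\sum_x\|\chi_x^2\|_{L^2}\,n^C/N=o(1)$.

**Step 6: Two rare generators.** We must show that $\chi w\chi'\approx0$. Let $\mu,\mu'$ be the means of $\chi^2,\chi'^2$, and put
$$K=(\chi^2-\mu)\,w\,(\chi'^2-\mu')\,w^*.$$
The power $K^q$ is an alternating word of centered letters, $2q$ of which have $L^2$ norm at most $N^{-c}$. Lemma 2 gives
$$\mathbb E\|K^q\|_{\mathrm{HS}}^2\le N(qn)^{Cq}N^{-2cq}.$$
Taking $q$ to be a small power of $N$ shows that $\operatorname{spr}K\approx0$.

The matrix $(\chi+\sqrt\mu)\,w(\chi'^2-\mu')w^*(\chi-\sqrt\mu)$ has the same spectrum as $K$. It lies within $O(N^{-c})$ of the Hermitian matrix $\chi w\chi'^2w^*\chi$. Fact 3 now gives $\chi w\chi'^2w^*\chi\approx0$. ∎

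## 7 Finishing the proof

For a bounded function $d\ge0$ and $\eta>0$, put
$$r=\frac1{d+\eta},\qquad G=\mathbb Er(\tau),\qquad\alpha=\frac rG-1,\qquad\sigma^2=\mathbb E\alpha(\tau)^2,\qquad\lambda=\frac1G-2\eta .$$
Let $w_0=I$, $w_1=\widehat\alpha$, $w_2=\alpha\widehat\alpha,\dots$ be the alternating words ending in $\widehat\alpha$. Direct multiplication gives, for $0\le u\le1$,
$$(1+u\alpha)^{-1}+(1+u\widehat\alpha)^{-1}-1=(1+u\alpha)^{-1}(1-u^2\alpha\widehat\alpha)(1+u\widehat\alpha)^{-1}. \tag{9}$$
At $u=1$ the left side is $G(d+\widehat d-\lambda)$. Consequently
$$(d+\widehat d-\lambda)\sum_{j<2m}w_j=r^{-1}(1-w_{2m}). \tag{10}$$

### 7.1 At most one outlier

**Proposition 4.** *Let $M=d-E\succeq0$, where $d\ge0$ is on-site and $E$ is thin. If $\sigma<1$, then for every $\epsilon>0$, w.o.p. $M+\widehat M$ has at most one eigenvalue below $\lambda-\epsilon$.*

*Proof.* **The diagonal parts.** By Proposition 2, w.o.p. the Hermitian matrix (9) is invertible for all $u\in[0,1]$. It equals $I$ at $u=0$, so $d+\widehat d\succ\lambda$.

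The same holds for a slightly smaller $\eta$. Since $\partial\lambda/\partial\eta=\sigma^2-1<0$, this gives a constant margin. Thus w.o.p.
$$\Gamma=(d+\widehat d-\lambda)^{-1}$$
is positive and has norm $O(1)$.

**Factoring the thin parts.** Define
$$\Lambda=\big((r^{1/2}Er^{1/2})_+\big)^{1/2},\qquad W=r^{1/2}\Lambda,\qquad V=r^{-1}W.$$
Then $W$ is thin by (5), and $E\preceq VV^*$. Also $\|\Lambda\|\le1$, because $E\preceq d\preceq r^{-1}$.

Write $\theta=\theta(\alpha)=\mathbb E[(\tau-1)\alpha(\tau)]$, so that $|\theta|\le\sigma$. In $W^*w_j^*w_jW$, split the middle square into $\sigma^2$ and a centered letter. Proposition 3 gives, for each fixed $j\ge1$ and w.o.p.,
$$\|w_jW\|^2\le\sigma^2\|w_{j-1}W\|^2+C\sigma^{2j-2}+\epsilon'.$$
Here $\epsilon'>0$ is arbitrary and $C$ does not depend on $j$. So $\|w_{2m}W\|$ is as small as we wish for a large fixed $m$.

By (10),
$$\Gamma V=\sum_{j<2m}w_jW+\Gamma r^{-1}w_{2m}W.$$
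Multiply on the left by $V^*$ or $\widehat V^*$, and pair the terms using
$$r^{-1}(w_{2i-1}+w_{2i})=w_{2i-1}/G,\qquad \widehat r^{-1}(w_{2i}+w_{2i+1})=w_{2i}/G .$$
Apply Proposition 3 to each pair, and take $m$ arbitrarily large. With $v=W^*f$ and $v'=\widehat W^*f$, we obtain
$$V^*\Gamma V\approx\Lambda^2+\frac{\theta\,vv^*}{G(1-\theta^2)},\qquad \widehat V^*\Gamma V\approx\frac{v'v^*}{G(1-\theta^2)} .$$

**Counting outliers.** Put $\mathbf V=[\,V\ \ \widehat V\,]$. The last display and its mirror give
$$\mathbf V^*\Gamma\mathbf V\approx\begin{pmatrix}\Lambda^2&0\\0&\widehat\Lambda^2\end{pmatrix}+\frac1{G(1-\theta^2)}\begin{pmatrix}v&0\\0&v'\end{pmatrix}\begin{pmatrix}\theta&1\\1&\theta\end{pmatrix}\begin{pmatrix}v&0\\0&v'\end{pmatrix}^{*}.$$
The first term is at most $I$. The second has at most one positive eigenvalue, since $|\theta|<1$. Hence w.o.p. $\Gamma^{1/2}\mathbf V\mathbf V^*\Gamma^{1/2}$ has at most one eigenvalue above $1+\epsilon'$.

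On a subspace of codimension one, we therefore have the inequality of quadratic forms
$$M+\widehat M-\lambda\succeq\Gamma^{-1}-\mathbf V\mathbf V^*\succeq-\epsilon'\,\Gamma^{-1}.$$
Since $\|\Gamma^{-1}\|=O(1)$, the proposition follows. ∎

### 7.2 Soundness

We first check the condition $\sigma<1$ for $d=d_*$. Concavity of $y\mapsto y/(t+y)$ gives $d_*(t)\le1/(t+1)$. Also $d_*(t)=\mathbb E[1/(t+\tau+\tau')]$ for an independent copy $\tau'$, so convexity gives $d_*(t)\ge1/(t+2)$. Both inequalities are strict for $t>0$. Thus
$$\tau+1<1/d_*(\tau)<\tau+2\quad\text{almost surely}.$$
It follows that $2<\kappa<3$, and that $1/d_*(\tau)$ has standard deviation at most $3/2$. By monotone convergence, as $\eta\downarrow0$,
$$G\to\kappa,\qquad\lambda\to1/\kappa,\qquad\lim\sigma\le3/4. \tag{11}$$

*Proof of Proposition 1(a).* By (11), choose $\eta$ so that $d_*$ has $\sigma<1$ and $\lambda>1/\kappa-\beta/2$. Define
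$$k_T(t,t')=\phi(t/T)\,\phi(t'/T)\,\frac1T\sum_{l=1}^{T^2}e^{-l(t+t')/T}.$$
Comparison with $\int_0^\infty e^{-u(t+t')}du$ shows that $k_T\le1/(t+t')$, with pointwise convergence as $T\to\infty$.

Lemma 3 with $A=A_1$ gives $M=d_T-E$ with $0\preceq M\preceq L$. Dominated convergence gives $d_T\to d_*$ pointwise. So for a large fixed $T$, the function $d_T$ also has $\sigma<1$ and $\lambda>1/\kappa-\beta/2$.

By Proposition 4, w.o.p. the second smallest eigenvalue of $L+\widehat L$ is at least $1/\kappa-\beta$. The smallest is zero, with eigenvector $f$. ∎

### 7.3 Optimality

*Proof of Proposition 1(b).* Take $d=d_*$. Consider a fixed polynomial $F$ in letters of the form $\operatorname{diag}(a(t_x))$ and their mirrors, with each $a$ bounded and measurable.

Repeated centering writes $F$ as a scalar plus a combination of alternating centered words. Each such word is either a single $\mathsf Z$-side letter or has the form $aw'a'$. Here $a,a'$ are $\mathsf Z$-side letters or $I$, and $w'$ begins and ends on the $\mathsf X$ side. In the latter case, Lemma 2 shows that all its entries in the basis $(e_x)$ are uniformly $\approx0$. This has two consequences.

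First, $\overline{\operatorname{tr}}F\approx\overline{\operatorname{tr}}\widehat F$, since both are close to the same scalar.

Second, $\overline{\operatorname{tr}}[(L_i-d)F]\approx0$ uniformly in $i$. Words with small entries contribute negligibly, because $L_i-d$ has only two nonzero entries in each row. A scalar or a single letter $a$ contributes
$$\frac1N\sum_x\Big(\frac{t_{x+i}}{t_x+t_{x+i}}-d_*(t_x)\Big)a(t_x).$$
Grouped by edges, this is an average of $N/2$ independent, bounded, centered variables, so Hoeffding's inequality applies.

Now take $\eta<1$ small enough that $\sigma<1$. Let $\Pi$ project onto $\{x:d(t_x)\le\eta\}$, and put $\pi=\Pr[d(\tau)\le\eta]>0$. Define
$$B=\sum_{j<2m}w_j\Pi,\qquad |M|_2=(\overline{\operatorname{tr}}M^*M)^{1/2}.$$
The entry bounds give $\overline{\operatorname{tr}}(\Pi B)\approx\pi$. Splitting the middle squares as before gives $|w_j\Pi|_2^2\approx\sigma^{2j}\pi$. By Cauchy–Schwarz, $|B|_2$ is w.o.p. at least $\sqrt\pi$ minus an arbitrarily small constant.

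We have $\|r^{-1}\Pi\|\le2\eta$ and $\|r^{-1}\|\le2$. So (10) yields, for every $\epsilon>0$ and w.o.p.,
$$\frac{\operatorname{tr}B^*(d+\widehat d)B}{\operatorname{tr}B^*B}\le\lambda+\frac{|r^{-1}(1-w_{2m})\Pi|_2}{|B|_2}\le\frac1G+2\sigma^{2m}+\epsilon .$$
By (11), the right side is below $1/\kappa+\beta$ for suitable $\eta,m,\epsilon$.

Let $\rho$ be the state proportional to $BB^*+\widehat B\widehat B^*$. Then $\|\rho\|=O(1/N)$. By the two consequences above, $\operatorname{tr}\rho L_i$ and $\operatorname{tr}\rho\widehat L_i$ are each $\approx$ one half of the displayed ratio, uniformly in $i$. ∎

This completes the proofs of Theorems 1 and 3.

## 8 The nonadaptive tests

We reweight the edges so that the diagonal of the rejection operator becomes almost constant.

### 8.1 The observables

Let $A=A_j$, where $j\in\{1,2\}$ is the number of holdouts. For a large constant $T$, put
$$\varphi(t)=\phi(t/T),\qquad m=\mathbb E[\tau\varphi(\tau)]<1,\qquad\gamma=(1-m)/4,$$
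$$\Delta_x=\sum_yA_{xy}t_y\varphi(t_y)-m,\qquad\omega_x=\varphi(t_x)\,\phi\big(\Delta_x/(2\gamma)\big).$$
Define $Q\succeq0$ by
$$\langle g,Qg\rangle=\tfrac12\sum_{x,y}A_{xy}\,\omega_x\omega_y\,|z_yg_x-z_xg_y|^2 .$$
Then $Qf=0$. Moreover $Q=D-\Omega A\Omega^*$, where $\Omega=\operatorname{diag}(\omega_xz_x)$ and $D$ is diagonal with
$$D_{xx}=\omega_x\sum_yA_{xy}\omega_yt_y\le\omega_x(m+\Delta_x)\le1 .$$

Let $M$ be the matrix of Lemma 3 for $k(t,t')=\varphi(t)\varphi(t')$. The letter $\chi_x=1-\prod_{|u|\le j}\phi(\Delta_{x+u}/\gamma)$ is rare. It equals one on every row and column where $Q$ and $M$ differ. So $Q-M=\chi(Q-M)\chi$, and hence $Q-m\varphi$ is thin.

Let $Q_{\mathsf B}$ denote this construction in the basis $\mathsf B$, so that $Q_{\mathsf Z}=Q$ and $Q_{\mathsf X}=\widehat Q$.

**Proposition 5.** *Let $(l,u)$ be $(1,3)$, $(1,2)$ or $(2,3)$ in the three settings of Theorem 2. For every $\beta>0$ and all large fixed $T$, w.o.p.*
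$$(l-\beta)(I-ff^*)\preceq\sum_{\mathsf B}Q_{\mathsf B}\preceq(u+\beta)(I-ff^*).$$

*Proof.* Assume $\beta<1$.

**Lower bound for two bases.** Apply Proposition 4 with $d=m\varphi$ and $\eta=\beta/2$. As $T\to\infty$, $d\to1$ pointwise, so $\sigma\to0$ and $\lambda\to1-\beta/2$. Hence $Q+\widehat Q\succeq1-\beta$ on $f^\perp$.

**Upper bounds.** If $j=2$, then $A\succeq-1/(n-1)$, so each $Q_{\mathsf B}\preceq1+O(1/n)$.

If $j=1$, then $Q\preceq2D\preceq2$. The contraction $E=(Q-1)_+$ is thin by (5), and it annihilates $f$. Proposition 3 gives $E\widehat E\approx0$. Thus $(E+\widehat E)^2\approx E^2+\widehat E^2\preceq E+\widehat E$, which forces $\|E+\widehat E\|\le1+\beta$ w.o.p. Therefore $Q+\widehat Q\preceq3+\beta$.

**Lower bound for three bases.** Choose a smooth $g:\mathbb R\to[0,1]$ that vanishes below $1-\beta$ and equals one above $1-\beta/2$. By (5), the first argument also applies to $g(Q)$. It gives $g(Q)+g(\widehat Q)\succeq1-\beta$ on $f^\perp$.

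Work on $f^\perp$, and let $\Pi_{\mathsf B}$ be the spectral projection of $Q_{\mathsf B}$ for $[0,1-\beta]$. Since $g(Q_{\mathsf B})\preceq1-\Pi_{\mathsf B}$, we get $\Pi_{\mathsf Z}+\Pi_{\mathsf X}\preceq1+\beta$. Compressing by $\Pi_{\mathsf Z}$ gives $\|\Pi_{\mathsf Z}\Pi_{\mathsf X}\|\le\sqrt\beta$.

The construction does not depend on the phases of the basis vectors, and a product of single-qubit Clifford gates permutes the three bases cyclically. By Haar invariance, the same bound holds for each pair. The block Gram matrix then gives $\|\sum_{\mathsf B}\Pi_{\mathsf B}\|\le1+2\sqrt\beta$. Hence $\sum_{\mathsf B} Q_{\mathsf B}\succeq(1-\beta)(2-2\sqrt\beta)$, and we rescale $\beta$. ∎

### 8.2 Proof of Theorem 2

The protocol computes each $Q_{\mathsf B}$ from $\sqrt Nf$ in place of $z$. By (1), these vectors are $\approx$ in the supremum norm of each basis. The quantities $\omega_x$, $\omega_xz_x$ and $\omega_xt_x$ are bounded and Lipschitz in that norm, so the operators change by $\approx0$. They still annihilate $f$ exactly. Thus Proposition 5 remains valid.

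For a set $J$ of $j$ holdouts, sum $\omega_x\omega_y|z_yg_x-z_xg_y|^2$ over the unordered pairs that differ exactly on $J$. This form is block diagonal in the string $b$ outside $J$. Let $O_{\mathsf B,J,b}$ be its blocks in the basis $\mathsf B$. They have norm at most $4T$ and depend on $O(n^j)$ amplitudes. Averaging the forms over $J$ gives $Q_{\mathsf B}$.

By the Pauli shadow identity [HKP20], the record in Protocol 2 is a bounded, unbiased estimator of $\operatorname{tr}\rho\sum_{\mathsf B}Q_{\mathsf B}$ divided by the number of bases. Choose $\beta$ so that $(u+\beta)/C<l-\beta$. The trace is at most $(u+\beta)\varepsilon/C$ in the close case and at least $(l-\beta)\varepsilon$ in the far case. Place the threshold midway between the corresponding bounds on the mean. Hoeffding's inequality gives the stated number of copies.

For the converse, put $a=\varepsilon/C$ and
$$\sigma_{\mathsf Z}=\frac1n\sum_iZ_iff^*Z_i,\qquad\sigma_{\mathsf X}=\frac1n\sum_iX_iff^*X_i,$$
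$$\rho_1=(1-a)ff^*+aI/N,\qquad\rho_2=(1-2a)ff^*+a(\sigma_{\mathsf Z}+\sigma_{\mathsf X}).$$
The state $\rho_1$ has infidelity at most $\varepsilon/C$. By concentration on the sphere, $\rho_2$ has infidelity $\approx2a>\varepsilon$. Their difference is
$$\rho_2-\rho_1=a(\sigma_{\mathsf Z}-ff^*)+a(\sigma_{\mathsf X}-I/N).$$

Let $\mathcal D$ dephase the qubits outside $J$ in the $\mathsf Z$ basis. Then $\|\mathcal D(\sigma_{\mathsf Z}-ff^*)\|_1\le2j/n$. In $\sigma_{\mathsf X}$, the terms with $i\in J$ have total trace at most $j/n$. Without them, each block of $\mathcal D(\sigma_{\mathsf X})$ is a sum of $n-|J|$ independent Gaussian outer products, divided by $n\|z\|^2$. Hence
$$\mathbb E\|\mathcal D(\sigma_{\mathsf X}-I/N)\|_1=O(n^{-1/2}).$$

This norm is $2$-Lipschitz in $f$. By concentration on the sphere, it is w.o.p. $O(n^{-1/2})$ for all $J$ at once. The $\mathsf X$ basis is symmetric. Each copy therefore adds $O(n^{-1/2})$ to the total variation distance between the two transcripts, so $\Omega(\sqrt n)$ copies are necessary. ∎
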